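# Noise variables accelerate reversible MCMC on Markov equivalence classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perfect operators of He, Jia and Yu are reversible because three conditions forbid moves under which certain arrows would lose their protection. The posterior sampler built on them can be exponentially slow in the sample size $N$. We ask whether variables unrelated to the data can supply the missing protection. For Gaussian data on $p$ variables, appending one column of independent noise makes the unmodified sampler mix in time polynomial in $N$, for every faithful distribution. The worst-case order is $N^{p/2+O(1)}$. With two columns it is $N^{\frac12\log_2p+O(1)}$, and further columns do not improve this order. The logarithm arises because the three conditions enforce the rule of the East model along a clique. For arbitrary targets with bounded clique size, two auxiliary vertices bring the perfect operators within a polynomial factor of every reversible sampler that uses the moves of greedy equivalence search.

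## 1. Introduction

A Markov equivalence class of directed acyclic graphs (DAGs) is represented by a completed partially directed acyclic graph (completed PDAG). He, Jia and Yu [9] construct a reversible irreducible chain on these graphs from six types of local operators, and Castelletti et al. [3] use the operators as Metropolis–Hastings proposals in Bayesian structure learning. Validity in the sense of Chickering [6] does not make an operator reversible [10, Example 3]. Three further conditions, **iu**$_3$, **id**$_3$ and **dd**$_2$, are needed. The supplement [10] tests them by asking whether a few arrows are strongly protected.

These conditions have a statistical cost. The operators miss part of the inclusion boundary [4], the set of moves that makes greedy equivalence search (GES) consistent [7]. Bernstein and Tetali [2] give completed PDAGs that differ in few edges but are many operators apart. Closest to our work, Zhou and Chang [15, Section G.5] show that the posterior sampler can stay in a local mode for an exponentially long time. They obtain rapid mixing by changing to moves of GES type, which Schauer and Wienöbst [13] also use.

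In this paper we keep the operators and enlarge the vertex set. Any vertex can protect an arrow, including one that is independent of all the data. We show that one such vertex removes every exponential bottleneck, and we determine up to an additive constant how many extra edges are needed in the worst case. We know of no earlier general mixing bound for this posterior sampler.

Two familiar ideas lie behind the construction. Extra parents are used to represent interventions [14], and states with defects are used to connect a state space [11]. Here, however, the sampler has to attach and detach the extra parents itself, under the same three conditions.

The rest of this section fixes notation. Section 2 gives an example and the results, and Section 3 contains the proofs.

### 1.1. Completed PDAGs

For a DAG $D$, let $[D]$ be its class, identified with its completed PDAG. An edge of $D$ is *compelled* if it is directed in $[D]$, and *reversible* otherwise. We write $\mathrm{pa}(y)$ for the parents of $y$ in $D$ and $\Pi_y$ for its compelled parents. The set of undirected neighbors of $y$ in $[D]$ is $N_y$, and $N_{xy}=N_x\cap N_y$. A class $C$ has $n_C$ edges. We abbreviate $Q\cup\{x\}$ and $Q\setminus\{x\}$ to $Q+x$ and $Q-x$.

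An edge $x\to y$ is *covered* if $\mathrm{pa}(y)=\mathrm{pa}(x)+x$. We call $y$ *leading* if $\Pi_y=\mathrm{pa}(y)$; in particular, sources are leading. We use three standard facts.

**(F1)** [1, 6] A completed PDAG has no partially directed cycle. Its chain components are chordal, and all vertices of a component $\tau$ have the same set $\Pi_\tau$ of compelled parents. The DAGs of the class arise by orienting the components independently, without cycles or v-structures. Any clique can be put first in its component, in any order.

**(F2)** [5] Two DAGs are equivalent if and only if they are joined by reversals of covered edges.

**(F3)** [5; see also 10, Algorithm 2] Let $v$ be the last parent of $y$ in a topological order. If
$$\Pi_v\subseteq \mathrm{pa}(y)\subseteq \mathrm{pa}(v)+v,$$
then $\Pi_y=\Pi_v$. Otherwise $y$ is leading.

By (F3), $\Pi_y$ depends only on the subgraph induced by $y$ and its ancestors. Also, a vertex that is not leading has a parent that is a child of all its other parents.

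### 1.2. The perfect operators

We use the operators of [9, Definition 9], with no bound on the number of edges. They form a perfect set [9, Theorem 1], so they define a connected undirected graph $\Gamma$ on the classes with a given vertex set. Each edge of $\Gamma$, read in one direction, is one of the following.

- **DeleteU** $x-y$, allowed when $N_{xy}$ is a clique.
- **DeleteD** $x\to y$, allowed when $N_y$ is a clique and (**dd**$_2$) the edge $v\to y$ remains compelled for all $v\in\Pi_y\setminus(\Pi_x+x)$.
- **RemoveV** $x\to z\leftarrow y$, which undirects the two edges of a v-structure. It is allowed when $\Pi_x=\Pi_y$, $\Pi_z=\Pi_x\cup N_{xy}\cup\{x,y\}$, and every undirected path from $x$ to $y$ meets $N_{xy}$.

The result is the class of any *consistent extension* of the modified graph, that is, of any DAG that contains its arrows and has the same skeleton and v-structures. The reverse operators are InsertU (subject to **iu**$_3$), InsertD (subject to **id**$_3$) and MakeV.

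Algorithm 1.1.3 of [10] tests **dd**$_2$ without exempting $\Pi_x$. We follow [9], but every DeleteD in our constructions passes the stricter test too.

Let $M(H)$ be the degree of $H$ in $\Gamma$. The *perfect sampler* for a target $\pi$ proposes a uniform neighbor $H'$ of the current class $H$, and accepts it with probability $\min\{1,\pi(H')M(H)/(\pi(H)M(H'))\}$.

## 2. An example and three theorems

A class is an *I-map* of a DAG $G$ if all its d-separations hold in $G$. In large samples, classes that are not I-maps of the true DAG have exponentially small posterior probability.

### 2.1. Example

**Example 1.** Let $G$ be $x\to z\leftarrow y$. The undirected triangle is an I-map of $G$, but **iu**$_3$ forbids InsertU $x-y$ on $[G]$. The neighbors of the triangle in $\Gamma$ are three undirected paths, none of which is an I-map.

Now add an isolated vertex $w$, and apply to the triangle
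$$\text{InsertU } w-x,\quad \text{InsertU } w-z,\quad \text{MakeV } w\to z\leftarrow y,$$
$$\text{DeleteU } w-x,\quad \text{DeleteU } x-y,\quad \text{DeleteD } w\to z.$$
This path consists of I-maps and ends at $G$ with $w$ isolated. When $x-y$ is deleted, the arrow $w\to z$ protects both $x\to z$ and $y\to z$.

### 2.2. Paths of perfect operators

Let $|V|=p$, and let $W$ be a set of additional vertices. An edge that meets $W$ is *auxiliary*, and $a(H)$ denotes the number of auxiliary edges of a class $H$ on $V\cup W$.

The DAGs of $H$ induce equivalent DAGs on $V$, since they induce the same skeleton and v-structures. We call their class $H|_V$. The *fiber* of a class $C$ on $V$ is $\{H:H|_V=C\}$. It contains the class $C^\circ$ in which all vertices of $W$ are isolated, and we write $G^\circ$ in the same way for a DAG $G$.

A *toggle* changes a class by adding or deleting one edge in one of its DAGs. Toggles are the moves of GES.

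**Theorem 1.** *Let $C,C'$ be classes on $V$ that differ by a toggle.*

**(i)** *If $|W|=1$, every fiber induces a connected subgraph of $\Gamma$, and some edge of $\Gamma$ joins the fibers of $C$ and $C'$.*

**(ii)** *Let $|W|=2$. Suppose that the skeletons of $C$ and $C'$ have no clique larger than $\omega\ge2$, and put $L=\lceil\log_2\omega\rceil$. Every $H$ in the fiber of $C$ is joined to $C^\circ$ by a path of $\Gamma$ in that fiber whose classes have at most $a(H)+L+2$ auxiliary edges. Also, $C^\circ$ and $C'^\circ$ are joined by a path in the union of their fibers whose classes have at most $L+3$ auxiliary edges.*

**(iii)** *For $p\ge3$ there are DAGs $G_1,G_2$ on $V$, and classes $C_i$ obtained by adding one edge to $G_i$, with the following properties. Consider paths in $\Gamma$ from $C_i^\circ$ to $[G_i^\circ]$ that consist of I-maps of $G_i^\circ$.*

- *For $i=1$ and $W=\emptyset$, no such path exists.*
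- *For $i=1$ and $|W|=1$, each such path contains a class with at least $n_{C_1}+p-2$ edges.*
- *For $i=2$ and any $W$, each such path contains a class with at least $n_{C_2}+\log_2p-1$ edges.*

### 2.3. Mixing time with noise variables

Fix a nondegenerate Gaussian distribution on $V$ that is Markov and faithful to a DAG $G$. Take $N$ independent observations, and append $k=|W|$ columns of independent standard normal noise. Let $\ell_N(H)$ be the maximized log-likelihood of a class $H$ on $V\cup W$. We consider any target of the form
$$\pi_N(H)\propto\exp\{\ell_N(H)-\tfrac12 n_H\log N+O_P(1)\}.\tag{2.1}$$
This covers BIC weights and posteriors under fixed regular priors. Let $T_N$ be the total variation mixing time of the perfect sampler for $\pi_N$, from the worst start.

**Theorem 2.** *Fix $p\ge3$, $k$ and the distribution, and let $N\to\infty$.*

**(i)** *If $k=0$ and $G=G_1$, there is $c>0$ such that $T_N\ge e^{cN}$ with probability tending to one.*

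**(ii)** *If $k=1$, then $T_N=O_P(N^{p/2})$ for every $G$. For $G=G_1$ we have $N^{(p-2)/2}=O_P(T_N)$.*

**(iii)** *If $k=2$, then $T_N=O_P(N^{(\lceil\log_2p\rceil+3)/2})$ for every $G$. For $G=G_2$ and every $k$ we have $N^{(\log_2p-1)/2}=O_P(T_N)$.*

Part (i) is the phenomenon found in [15] and is included for comparison. The sampler is not told which columns are noise. Hence (ii) also shows that exponentially slow mixing is impossible whenever the true DAG has an isolated vertex.

### 2.4. Arbitrary targets

The constants in Theorem 2 depend on $p$ and on the distribution. The next result is nonasymptotic and makes no statistical assumption. Its auxiliary vertices $W=\{w_1,w_2\}$ carry no data.

Let $\mathcal S$ be a set of at least two classes on $V$ whose skeletons have no clique larger than $\omega\ge2$, and let $\pi$ be a positive distribution on $\mathcal S$. Put
$$\Phi(H)=2a(H)+\deg_H(w_2),\qquad \Delta=(p+2)^3\,2^{\omega+2},\qquad\lambda=\Delta^{-6}.$$
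Define $\tilde\pi(H)\propto\pi(H|_V)\lambda^{\Phi(H)}$ on the union $\tilde{\mathcal S}$ of the fibers of $\mathcal S$. Proposals outside $\tilde{\mathcal S}$ are rejected.

**Theorem 3.** *Under $\tilde\pi$, both auxiliary vertices are isolated with probability at least $1/2$, and given this event $H|_V$ has law $\pi$. Let $\gamma$ be the spectral gap of any $\pi$-reversible chain on $\mathcal S$ that moves by toggles. Then the perfect sampler for $\tilde\pi$ has spectral gap at least*
$$\gamma\,\Delta^{-(20\lceil\log_2\omega\rceil+83)}.$$

For bounded in-degree, the loss is polynomial in $p$ and uniform in $\pi$. We have not optimized the exponent. Without auxiliary vertices no positive bound is possible: take $\mathcal S$ to consist of the triangle and the v-structure of Example 1.

## 3. Proofs

### 3.1. Three preliminary lemmas

We first describe $\Gamma$ in terms of DAGs. An *edge move* is a pair of DAGs $D^+$ and $D^-=D^+-(x\to y)$ satisfying two conditions.

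- **(E1)** For each common child $u$ of $x$ and $y$, the edge $y\to u$ is compelled in $D^+$.
- **(E2)** Either $x\to y$ is reversible in $D^+$, or $v\to y$ is compelled in $D^-$ for every $v\in\Pi_y\setminus(\Pi_x+x)$, these sets being taken in $D^+$.

Notice that (E2) holds whenever $y$ is leading in $D^-$.

A *v-move* starts from a DAG with nonadjacent vertices $x,y$ such that $\mathrm{pa}(x)=\mathrm{pa}(y)=S$ and $\mathrm{pa}(z)=S+x+y$. It reverses $x\to z$. By (F3), both $y\to z$ and $z\to x$ are reversible afterwards. A move of either kind stays in its fiber if the edge it changes is auxiliary.

**Lemma 1.** *Two classes are adjacent in $\Gamma$ if and only if they contain DAGs related by an edge move or a v-move.*

*Proof.* **(If)** Consider an edge move. The vertices of $N_{xy}$, when $x\to y$ is reversible, and those of $N_y$, when it is compelled, are adjacent to $x$. By (E1) they are not children of $y$. So they are reversible parents of $y$ and form a clique.

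The new v-structures of $D^-$ are $x\to u\leftarrow y$ for common children $u$. Both arrows are compelled in $D^+$, by (E1) and (F1). Thus $D^-$ is a consistent extension of the modified graph. For compelled $x\to y$, condition (E2) is **dd**$_2$.

Consider a v-move. By (F3), $\Pi_x=\Pi_y$ and $z$ is leading. Every common child of $x$ and $y$ forms a v-structure, so $N_{xy}=S\setminus\Pi_x$. A chordless undirected path from $x$ to $y$ has no collider in the DAG. It therefore contains a parent of $x$ or $y$, which lies in $N_{xy}$. Hence RemoveV is allowed. Reversing $x\to z$ creates no cycle or v-structure, and destroys only $x\to z\leftarrow y$. So it gives a consistent extension.

**(Only if)** For DeleteU, put $N_{xy},x,y$ first in their component. For DeleteD, put $N_y,y$ first. The resulting $D^+$ satisfies (E1). As above, the operator leads to $[D^-]$, and so (E2) holds.

For RemoveV, put $z$ first in its component. If $x$ and $y$ lie in different components, put each first. Otherwise $N_{xy}$ is a clique, by chordality, and it separates $x$ from $y$ in their component $\tau$. Orient $N_{xy}\cup B$ separately for each connected component $B$ of $\tau\setminus N_{xy}$. Start with a fixed order of $N_{xy}$, followed by $x$ or $y$ if it lies in $B$. The v-move now applies with $S=\Pi_x\cup N_{xy}$. $\square$

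A *blocker* for $x\to y$ is a vertex $u$ such that, in $D^+$,
$$\Pi_y\cup\{x,y\}\subseteq\mathrm{pa}(u)\subseteq\mathrm{pa}(y)+y.$$
For a blocker, $y\to u$ is reversible by (F3). If $y$ is leading in $D^+$, a blocker has parent set exactly $\mathrm{pa}(y)+y$.

**Lemma 2.** *If there is no blocker, then (E1) holds.*

*Proof.* Suppose that (E1) fails, and let $u$ be the first common child with $y\to u$ reversible. By (F3), its last parent $v$ lies in its component and is a child of all its other parents. If $v\ne y$, then $v$ is an earlier common child with $y\to v$ reversible. So $v=y$, and (F3) shows that $u$ is a blocker. $\square$

Part (c) of the next lemma resembles the pruning step in the irreducibility proof of [2].

**Lemma 3.** *Let $w$ be a vertex of a DAG with a fixed topological order.*

*(a) If $w$ has reversible outgoing edges, an edge move deletes the one whose endpoint comes last.*

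*(b) If a compelled child of $w$ is not alone in its chain component, an edge move deletes some outgoing edge of $w$.*

*(c) If $w$ is leading and has parents, it remains leading after the removal of a suitable incoming edge, unless $\mathrm{pa}(w)=\{a,b\}$ with $a,b$ nonadjacent and $\Pi_a=\Pi_b=\emptyset$.*

*Proof.* (a) Condition (E2) is immediate. A failure of (E1) would give a later reversible child of $w$.

(b) Let $t$ be the last vertex of that component, and delete $w\to t$. All outgoing edges of $t$ are compelled, which gives (E1). The last parent $v$ of $t$ lies in the component, so $w\in\Pi_v$. Hence $t$ is leading after the deletion.

(c) A single parent can be removed. Otherwise let $v$ be the last parent. If $\Pi_v\not\subseteq\mathrm{pa}(w)$, remove any other parent. If $\Pi_v\subseteq\mathrm{pa}(w)$, some parent $a$ is not adjacent to $v$, and we remove a third parent if there is one. Finally, let $\mathrm{pa}(w)=\{a,v\}$. Then $\Pi_v=\emptyset$, and we can remove $v$ unless $\Pi_a=\emptyset$. $\square$

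### 3.2. Proof of (i) of Theorem 1

Let $W=\{w\}$. Suppose first that $C$ and $C'$ differ by toggling $x\to y$ in a DAG.

- If $y$ has another parent, add $w\to y$ to both DAGs. Then $y$ is leading in both, and there is no blocker because $w$ has no other child.
- If $y$ has no other parent, add $w\to u$ for all common children $u$ of $x$ and $y$. The v-structures $w\to u\leftarrow y$ give (E1), and (E2) is vacuous.

In both cases an edge move joins the two fibers.

Now let $\mathcal K$ be a connected component of the fiber of a class $C$. We show that $C^\circ\in\mathcal K$. Among all DAGs whose class is in $\mathcal K$, choose $D$ in which $w$ has the fewest children. Let $A\subseteq V$ be the set of nondescendants of $w$. For $Q\subseteq A$, let $D_Q$ be $D$ with the parent set of $w$ replaced by $Q$.

Replacing the induced DAG on $A$ by an equivalent one does not change $[D_Q]$, and we do this freely. Below, $\tau$ denotes a chain component of the class of this induced DAG. Call $Q$ *leading* if $w$ is leading in $D_Q$. By (F3), the other sets are exactly the sets $\Pi_\tau\cup K$ with $K$ a nonempty clique of some $\tau$. Call $Q$ *reached* if $[D_Q]\in\mathcal K$.

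**Step 1.** *If $Q$ is reached, then $D_Q$ has the following properties.*

- **(P1)** *All outgoing edges of $w$ are compelled, and every child of $w$ is alone in its chain component.*
- **(P2)** *No vertex $u$ has parent set $Q+x+w$ with $x\in A\setminus Q$, where either $Q+x$ is leading, or $Q+x=\Pi_\tau\cup K$ for a clique $K\ni x$ of $\tau$.*

Property (P1) follows from Lemma 3(a),(b) and minimality. In the first case of (P2), an edge move deletes $w\to u$, because (P1) gives (E1) and $u$ remains leading. In the second case, put $K$ first in $\tau$ with $x$ last in $K$. Then $\mathrm{pa}(x)=\mathrm{pa}(w)=Q$, and a v-move reverses $w\to u$. Both moves contradict minimality.

**Step 2.** *In each of the following pairs, if one set is reached then so is the other.*

- **(L1)** *$Q$ and $Q+x$, when both are leading.*
- **(L2)** *$\Pi_\tau\cup K$ and $(\Pi_\tau\cup K)+x$, when $K+x$ is a clique of $\tau$. Here $K$ may be empty.*
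- **(L3)** *$S+a$ and $S+a+b$, when $a,b\in A$ are nonadjacent, $\Pi_a=\Pi_b=\emptyset$, and $\mathrm{pa}(a)=\mathrm{pa}(b)=S$ in some equivalent orientation of $A$.*

In (L1) and (L2) we toggle $x\to w$. Condition (E2) holds, because $Q$ is leading in (L1) and $x\to w$ is reversible in (L2). If the larger set is reached, (P1) gives (E1).

Suppose that the smaller set is reached. In (L1), a blocker has parent set $Q+x+w$, contrary to (P2). In (L2), it has parent set $(\Pi_\tau\cup K')+x+w$ for some $K'\subseteq K$. The set $\Pi_\tau\cup K'$ is reached by the direction already proved, so this also contradicts (P2).

For (L3), let $E=D_{S+a}+(w\to b)$. It arises from $D_{S+a+b}$ by a v-move, and $w\to b$ is reversible in it. So it suffices to exclude a blocker $u$ for $w\to b$. Such a vertex has parent set $S'+b+w$ with $S'\subseteq S$.

If $S+a$ is reached, then so is $S'$, by (L2), and $u$ contradicts (P2). If $S+a+b$ is reached, then $[E]\in\mathcal K$, and both $w\to b$ and $w\to u$ are reversible in $E$. Lemma 3(a) deletes an edge from $w$ to a vertex later than $b$. The edge $w\to b$ is still reversible, so the lemma applies a second time. Now $w$ has fewer children than in $D$, a contradiction.

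**Step 3.** *The pairs (L1)–(L3) connect every $Q\subseteq A$ to $\emptyset$.*

If $Q$ is not leading, (L2) makes it smaller. If $Q$ is leading and nonempty, Lemma 3(c) and (L1) make it smaller, unless $Q=\{a,b\}$ is the exceptional pair. If $a$ and $b$ lie in different components, apply (L3) with $S=\emptyset$.

Otherwise they lie in a noncomplete component $\tau$ with $\Pi_\tau=\emptyset$. Every subset of $\tau$ that is not a clique is leading, so (L1) connects all such subsets to $\tau$. Put a maximal clique $K$ first in $\tau$, and let $b'$ be the next vertex of $\tau$. Its parent set $S$ is a proper subset of $K$. Reorder $K$ to begin with $S$, followed by some $a'\in K\setminus S$. Then $\{a,b\}$ is connected to $S+a'+b'$. By (L3) this set is connected to the clique $S+a'$, and by (L2) to $\emptyset$.

**Step 4.** It follows that every $Q\subseteq A$ is reached. Suppose that $w$ has a child, and let $u$ be the first one. Then $Q=\mathrm{pa}(u)-w$ is contained in $A$, and $w\to u$ is covered in $D_Q$. This contradicts (P1). Hence $w$ has no children, and $C^\circ=[D_\emptyset]\in\mathcal K$. $\square$

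### 3.3. Proof of (ii) of Theorem 1

In the *East model*, site $0$ is permanently occupied and sites $1,2,\dots$ start empty. A site may be filled or emptied only when its left neighbor is occupied. We use the following theorem of Chung, Diaconis and Graham [8].

**(F4)** If at most $b$ positive sites may be occupied at any one time, then site $j$ can become occupied if and only if $j\le2^b-1$.

Let $W=\{w_1,w_2\}$. A *child of $W$* is a child of $w_1$ or of $w_2$.

**Lemma 4.** *Let $w_1,w_2$ be sources of $D$ with no common child. Let $R=P\cup\{v_1,\dots,v_m\}\subseteq V$ have at least two elements and contain no child of $W$. Suppose that $v_1$ is leading and that $\mathrm{pa}(v_i)=P\cup\{v_1,\dots,v_{i-1}\}$ for all $i$. Suppose also that*
$$\text{no vertex has parent set }P\cup\{v_1,\dots,v_i,w\}\text{ with } 1\le i\le m,\ w\in W,\ (i,w)\neq(m,w_1).\tag{3.1}$$
*Then there is a set $F$ of edges from $W$ to the $v_i$, depending only on $v_1,\dots,v_m$, with two properties. It contains $w_2\to v_m$, which is compelled in $D+F$. Moreover, a path of $\Gamma$ joins $[D]$ to $[D+F]$ through classes obtained by adding at most $\lceil\log_2m\rceil+2$ auxiliary edges to $D$.*

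*Proof.* We first make $v_1$ a child of both auxiliary vertices. Insert $w_2\to v_1$. This is an edge move, since $v_1$ is leading and a blocker would have parent set $P+v_1+w_2$.

If $P\ne\emptyset$, then $v_1$ is still leading, and we insert $w_1\to v_1$. A blocker would be another common child of $w_1$ and $w_2$, so there is none.

If $P=\emptyset$, then $m\ge2$, and we insert $v_1\to w_1$. The source $w_1$ is leading, and (3.1) excludes a blocker, whose parent set would be $\{v_1,w_1\}$. The inverse of a v-move now turns this edge into $w_1\to v_1$.

Regard $v_1$ as permanently occupied. For $i\ge2$, let $c_i=w_2$ if $m-i$ is even and $c_i=w_1$ otherwise. Call $v_i$ occupied when the edge $c_i\to v_i$ is present. We use topological orders that start with $w_1,w_2$, so that $v_{i-1}$ is the last parent of $v_i$.

Every occupied $v_i$ is leading, by (F3):

- For $i=1$, the parent $w_1$ is adjacent to no other parent.
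- For $i=2$, one of $w_1,w_2$ lies in $\Pi_{v_1}\setminus\mathrm{pa}(v_2)$.
- For $i\ge3$, the vertex $c_i$ is not a parent of $v_{i-1}$.

Suppose that $v_{i-1}$ is occupied. If $v_i$ is empty, it is leading because $\Pi_{v_{i-1}}$ meets $W$. A blocker for $c_i\to v_i$ would have parent set $P\cup\{v_1,\dots,v_i,c_i\}$. It cannot be $v_{i+1}$, since $c_{i+1}\ne c_i$, and (3.1) excludes every other vertex. So toggling $c_i\to v_i$ is an edge move.

Thus all East moves are available on $v_2,\dots,v_m$. By (F4), we can occupy $v_m$ using at most $\lceil\log_2m\rceil$ further edges at any time. $\square$

**Lemma 5.** *Suppose that $a(H)>0$ and that the skeleton of $H|_V$ has no clique larger than $\omega$. Then a path of $\Gamma$ in the fiber joins $H$ to a class $g(H)$ with*
$$a(g(H))\le a(H),\qquad \Phi(g(H))<\Phi(H).$$
*Every class on the path has at most $a(H)+L+2$ auxiliary edges and is within $L+4$ toggles of $H$. The class $g(H)$ is within five toggles of $H$. All these toggles change auxiliary edges.*

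*Proof.* Let $H=[D]$. In each case below we assume that the earlier cases do not apply. A v-move counts as two toggles.

**Case 1: some $w\in W$ has an undirected edge.** Put $w$ first in its component and apply Lemma 3(a). Notice that any v-move that reverses an auxiliary edge leads to this case.

**Case 2: some child of $W$ has an undirected edge.** Apply Lemma 3(b).

From now on, the vertices of $W$ and their children are alone in their components. An edge into one of them can therefore be deleted whenever that vertex remains leading.

**Case 3: some $w\in W$ has parents, and they are not a nonadjacent pair in one component $\tau$ with $\Pi_\tau=\emptyset$.** By Lemma 3(c), we can delete an edge into $w$ unless its parents are two vertices $a,b$ in different components with $\Pi_a=\Pi_b=\emptyset$. In that event make $a,b$ sources, reverse $a\to w$ by a v-move, and use Case 1.

**Case 4: some $w\in W$ has parents.** They form a pair $a,b\in V$ of the kind excluded in Case 3. The other auxiliary vertex $w'$ is a source or also has such a pair of parents. So $w'$ is neither adjacent to $w$ nor a descendant of $w$.

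Suppose that some $u$ has parent set $\{a,b,w,w'\}$. If $\mathrm{pa}(w')=\{a,b\}$, reverse $w\to u$ by a v-move and use Case 1. Otherwise none of $a,b,w'$ is a child of the other two, so we can delete $w\to u$.

Suppose that there is no such $u$. Insert $w'\to w$. This is an edge move, since $w$ is leading and $a,b$ remain compelled parents of $w$, so that a blocker would be such a $u$.

Next delete $a\to w$. A blocker would have parent set $\{a,b,w\}$, giving a covered edge out of $w$ in $D$, which is impossible. We claim that $w$ is leading with parents $\{b,w'\}$. Since $\Pi_b=\emptyset$, the vertex $w'$ is not a parent of $b$. So otherwise (F3) would require $b\in\mathrm{pa}(w')$ and $\Pi_{w'}\subseteq\{b\}$. But if $w'$ has parents, it has two compelled ones.

The new class has $a(H)$ auxiliary edges. It falls under Case 1, 2 or 3, and that case removes one edge.

From now on, $w_1$ and $w_2$ are sources, and topological orders start with them.

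**Case 5: $w_1,w_2$ have a common child $u$.** If $u$ has no other parent, use a v-move and Case 1. Otherwise let $v\in V$ be its last parent. If $u$ ceases to be leading when $w_1\to u$ is deleted, then (F3) gives $w_2\in\mathrm{pa}(v)$ and $w_1\notin\mathrm{pa}(v)$. The same holds with the indices exchanged. So one of the two edges can be deleted.

Call a child of $W$ *initial* if none of its parents is a child of $W$. The first child of $W$ is initial. Every initial child has a parent in $V$, since its auxiliary edge is not covered.

**Case 6: some initial child $y$ has parent $w_2$.** Insert $w_1\to y$ and then delete $w_2\to y$. At the start and at the end $y$ is leading, because its auxiliary parent is adjacent to none of its other parents. A blocker for either move would be a second common child of $w_1,w_2$. So both are edge moves, and together they lower $\Phi$ by one.

**Case 7: every initial child has parent $w_1$.** Choose an initial child $y$ with the fewest parents, and let $R=\mathrm{pa}(y)-w_1$. If $y$ remains leading without $w_1\to y$, delete that edge.

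Otherwise (F3) gives $R=\Pi_\tau\cup\{v_1,\dots,v_m\}$, where the $v_i$ form a clique of a component $\tau$. Put this clique first. This changes no parent set of a child of $W$. If $|R|=1$, then $v_1$ and $w_1$ are sources, so we reverse $w_1\to y$ by a v-move and use Case 1.

If $|R|\ge2$, Lemma 4 applies with $P=\Pi_\tau$. Indeed, a vertex violating (3.1) would be an initial child that has parent $w_2$ or has fewer parents than $y$. Move to $D+F$ and delete $w_1\to y$. Since $w_2\in\Pi_{v_m}\setminus\mathrm{pa}(y)$, the vertex $y$ is leading before and after the deletion. A blocker would give a covered edge out of $y$ in $D$, so there is none. Finally, apply Lemma 4 to $D-(w_1\to y)$ and follow its path backwards to remove $F$.

Every case except Case 6 lowers $a$ by one and raises $\deg(w_2)$ by at most one, so it lowers $\Phi$. Cases 1–6 use at most five toggles and one extra edge. In Case 7 we have $m<\omega$, the path uses at most $L+2$ extra edges, and it ends within three toggles of $H$. This gives the stated bounds. $\square$

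Iterating Lemma 5 proves the first assertion of (ii). For the second, let $C,C'$ differ by toggling $x\to y$ in a DAG, and add $w_1\to y$ and $w_2\to y$ to both DAGs. Then $y$ is leading in both and there is no blocker, so the two classes are adjacent. Each falls under Case 5, which leaves one auxiliary edge without adding any. The first assertion now joins them to $C^\circ$ and $C'^\circ$ with at most $L+3$ auxiliary edges. $\square$

### 3.4. Proof of (iii) of Theorem 1

An I-map of a DAG contains all adjacencies of that DAG. In both constructions below, $G_i$ is symmetric in two nonadjacent vertices $x,y$, and $C_i=[G_i+(x\to y)]$.

Given a path of I-maps, consider the first step that deletes the edge between $x$ and $y$. By Lemma 1 and symmetry, it is an edge move from some $D^+$ to $D^-=D^+-(x\to y)$. In $D^-$, the parents of $y$ d-separate $y$ from $x$. They must therefore do so in $G_i^\circ$.

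**The DAG $G_1$.** Let $G_1$ consist of the edges $x\to z_j\leftarrow y$ for $1\le j\le p-2$, and let $W\subseteq\{w\}$. No set that separates $x$ from $y$ contains a $z_j$. So every $z_j$ is a child of $y$ in $D^+$, and hence of $x$. By (E1), all edges $y\to z_j$ are compelled.

Suppose that $\mathrm{pa}(z_j)=\{x,y\}$ for some $j$. Then (F3) forces $\Pi_y\not\subseteq\{x\}$, so $w$ exists and $w\to y$ is compelled. The only ancestors of $y$ are $x$ and $w$, so they are nonadjacent sources. Then $x\to y$ is compelled in $D^+$, while $w\to y$ is covered in $D^-$. This violates (E2).

Thus every $z_j$ has at least three parents. If $W=\emptyset$, this is impossible for the first $z_j$. If $|W|=1$, then $D^+$ has at least $3(p-2)+1=n_{C_1}+p-2$ edges.

**The DAG $G_2$.** Take the complete DAG with order $s_1,\dots,s_{p-3},x,y,z$ and delete $x\to y$. Up to and including $[D^+]$, the set $V$ is a clique in every class of the path. Let $b$ be the largest number of auxiliary edges in these classes. We show that $b\ge\log_2p-1$.

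Each of their DAGs orders $V$ linearly, in positions $1,\dots,p$. Call a position *marked* if its vertex has a parent in $W$. Initially no position is marked.

A set that separates $x$ from $y$ in $G_2^\circ$ contains every $s_j$ and excludes $z$. So in $D^+$ the vertices $y$ and $z$ have positions $p-1$ and $p$. By (E1), $y\to z$ is not covered. Hence position $p-1$ or $p$ is marked in $D^+$.

By Lemma 1 and (F2), we reach $D^+$ through covered reversals, v-moves and their inverses, and edge moves on auxiliary edges. We follow the set $\eta$ of marked positions greater than $b+1$.

*Covered reversals.* A covered edge inside $V$ joins consecutive vertices with the same parents in $W$. If a covered edge joins $w\in W$ to position $i$, then $w$ is adjacent to positions $1,\dots,i$, so $i\le b$. A reversal inside $W$ affects no marks. In all cases $\eta$ is unchanged.

*V-moves.* One of the two nonadjacent vertices lies in $W$ and has at least $|S|+1$ neighbors, so $|S|+1\le b$. The two vertices whose parents change have at most $|S|+1$ parents in $V$, both before and after. Only positions at most $b+1$ are affected, so $\eta$ is unchanged.

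*Edge moves.* The set $\eta$ changes only if we toggle $w\to u$, where $u$ has position $i>b+1$ and has no other parent in $W$. Write $E^+$ and $E^-$ for the two DAGs. Some predecessor of $u$ is not adjacent to $w$, so $w\to u$ is compelled in $E^+$.

Let $J$ be the maximal interval of unmarked positions ending at $i-1$, which may be empty, and let $v$ have its position in $J$. In $E^-$, consecutive vertices in positions $J\cup\{i\}$ are joined by covered edges, so $v\to u$ is reversible. In $E^+$ it is compelled, because $w\in\Pi_u\setminus\Pi_v$. By (E2), $v$ must be a parent of $w$. Counting auxiliary edges gives
$$|\eta(E^+)|+|J|\le b.\tag{3.2}$$

Treat position $b+1$ as the permanently occupied site of an East model. The change of $\eta$ can be carried out by East moves. Fill the positions of $J$ greater than $b+1$ from left to right, toggle $i$, and empty them from right to left. By (3.2), at most $b$ sites are occupied at any time.

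Now (F4) gives $p-1\le(b+1)+(2^b-1)$. Hence $p\le2^b+b+1\le2^{b+1}$. $\square$

### 3.5. Proof of Theorem 2

Write $\pi=\pi_N$ and $H^*=[G^\circ]$. We write $X\lesssim Y$ for $X=O_P(Y)$, and $X\asymp Y$ when both directions hold. The number of classes does not depend on $N$.

Adding $x\to y$ to a DAG raises $\ell_N$ by $-\frac N2\log(1-\hat\rho^2)$, where $\hat\rho$ is the sample partial correlation of $x$ and $y$ given the other parents of $y$. This gain is $O_P(1)$ if the population value is zero, and of order $N$ otherwise. For an auxiliary edge the population value is always zero. So (2.1) gives
$$\pi(H)\asymp\pi((H|_V)^\circ)\,N^{-a(H)/2}.\tag{3.3}$$
In the same way, all I-maps have the log-likelihood of the complete graph up to $O_P(1)$, and all other classes fall short by order $N$. Among I-maps, $H^*$ alone has the fewest edges. Therefore $\pi(H^*)\to1$ in probability.

Let $P$ be the transition matrix. Stationarity implies, for all $t$,
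$$P^t(H,H')\le\pi(H')/\pi(H).\tag{3.4}$$

**Upper bounds.** We use two facts from the consistency proof of GES [7, Theorem 4 and Lemmas 9 and 10].

- If $C$ is not an I-map of $G$, some DAG of $C$ can be extended by an edge with nonzero partial correlation.
- If $C\ne[G]$ is an I-map, some DAG of $C$ has an edge whose deletion leaves an I-map.

So each class on $V$ is joined to $[G]$ by a sequence of toggles along which $\pi(C^\circ)$ increases, with probability tending to one.

Put $b=p$ if $k=1$, and $b=\lceil\log_2p\rceil+3$ if $k=2$. Given $H$, use Theorem 1 to move to $(H|_V)^\circ$ and then to follow these toggles. When $k=1$, no class has more than $p$ auxiliary edges. In both cases (3.3) shows that every class $H'$ on the resulting path $\sigma_H$ satisfies $\pi(H)\lesssim N^{b/2}\pi(H')$.

The conductance of an edge $\{H_1,H_2\}$ of $\Gamma$ is
$$q(H_1,H_2)=\pi(H_1)P(H_1,H_2)=\min\{\pi(H_1)/M(H_1),\ \pi(H_2)/M(H_2)\}.$$
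From any start, the expected number of visits to $H$ before hitting $H^*$ is at most $\pi(H)$ times the effective resistance between $H$ and $H^*$ [12, Chapter 9]. So the expected hitting time of $H^*$ is at most
$$h=\sum_{H\ne H^*}\pi(H)\sum_{e\in\sigma_H}\frac1{q(e)}\lesssim N^{b/2}.$$
The chain hits $H^*$ by time $10h$ with probability at least $0.9$. By (3.4), a chain started at $H^*$ is elsewhere at any given time with probability at most $(1-\pi(H^*))/\pi(H^*)$, which tends to zero. Hence $T_N\lesssim N^{b/2}$.

**Lower bounds.** Take $i=1$ and $b=p-2$ for (ii), and take $i=2$ and $b=\lceil\log_2p\rceil-1$ for (iii). Let $\mathcal A$ be the set of classes that can be reached from $C_i^\circ$ through I-maps with fewer than $n_{C_i}+b$ edges. By Theorem 1(iii), $H^*\notin\mathcal A$.

A class $H'\notin\mathcal A$ adjacent to $\mathcal A$ either is not an I-map or has at least $n_{C_i}+b$ edges. So $\pi(H')\lesssim N^{-b/2}\pi(C_i^\circ)$. By (3.4), the chain started at $C_i^\circ$ leaves $\mathcal A$ by time $t$ with probability at most $t\cdot O_P(N^{-b/2})$. Since $\pi(H^*)\to1$, we obtain $N^{b/2}\lesssim T_N$.

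For (i), let $\mathcal A$ consist of all classes that can be reached from $C_1$ through I-maps. No class outside $\mathcal A$ and adjacent to it is an I-map, so the same argument gives $T_N\ge e^{cN}$. $\square$

### 3.6. Proof of Theorem 3

The class obtained from $H$ by toggling $x\to y$ is determined by $H$, $x$, $y$ and $\mathrm{pa}(y)$, because these determine its skeleton and v-structures. The set $(\mathrm{pa}(y)\setminus\Pi_y)+y$ is a nonempty clique in a chain component. For $H\in\tilde{\mathcal S}$, chordality allows at most $(p+2)2^{\omega+1}$ such cliques. So at most $\Delta/2$ classes differ from $H$ by a toggle, and at most $\Delta^r$ are within $r$ toggles of $H$ inside $\tilde{\mathcal S}$. Also $M(H)\le(p+2)^3\le\Delta$.

Let $\mu(H)=\pi(H|_V)\lambda^{\Phi(H)}$, and let $g$ be the map of Lemma 5, defined on classes with $a(H)>0$. Each class has at most $\Delta^5$ preimages, and $\mu(H)\le\lambda\mu(g(H))$. Hence
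$$\mu(g^{-j}(H))\le\Delta^{-j}\mu(H)\qquad(j\ge0).\tag{3.5}$$
Iterating $g$ takes every class in the fiber of $C$ to $C^\circ$. So this fiber has $\mu$-mass at most $2\pi(C)$, which proves the first assertion.

Let $f$ be a function on $\tilde{\mathcal S}$, and put $\bar f=\sum_C\pi(C)f(C^\circ)$. We telescope along the iterates of $g$ and apply the Cauchy–Schwarz inequality with weights $2^{j+1}$. With (3.5), this gives
$$\sum_H\mu(H)\big(f(H)-f((H|_V)^\circ)\big)^2\le4\sum_{a(H)>0}\mu(H)\big(f(H)-f(g(H))\big)^2.$$
The given chain on $\mathcal S$ has conductances at most $\min\{\pi(C),\pi(C')\}$, and $\gamma\le2$. We may assume $\gamma>0$. Its Poincaré inequality then yields
$$\sum_H\mu(H)(f(H)-\bar f)^2\le\frac{16}\gamma\Big[\sum_{a(H)>0}\mu(H)\big(f(H)-f(g(H))\big)^2+\sum_{\{C,C'\}}\min\{\pi(C),\pi(C')\}\big(f(C^\circ)-f(C'^\circ)\big)^2\Big],$$
where the last sum runs over pairs in $\mathcal S$ that differ by a toggle.

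Put $\beta=\lceil\log_2\omega\rceil+4$. For each term in the bracket, Lemma 5 or Theorem 1(ii) provides a path of $\Gamma$ in $\tilde{\mathcal S}$ that stays within $\beta$ toggles of its start. We erase its loops. These paths have three properties.

- Each has length at most $\Delta^\beta$.
- Each class starts at most $\Delta$ of them, so each edge of $\Gamma$ lies on at most $\Delta^{\beta+1}$.
- A toggle changes $\Phi$ by at most three. So every conductance on a path, computed with $\mu$, is at least $\lambda^{3\beta}/\Delta$ times the coefficient of its term.

Let $\mathcal E(f)$ be the Dirichlet form of the perfect sampler, computed with $\mu$. The Cauchy–Schwarz inequality along the paths gives
$$\sum_H\mu(H)(f(H)-\bar f)^2\le\frac{16}{\gamma}\,\Delta^{2\beta+2}\lambda^{-3\beta}\,\mathcal E(f)\le\frac{\Delta^{20\beta+3}}{\gamma}\,\mathcal E(f).$$
After normalizing $\mu$, the left side is at least the variance of $f$ under $\tilde\pi$. Since $20\beta+3=20\lceil\log_2\omega\rceil+83$, the theorem follows. $\square$
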